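# How Wide Must a Train-Once Fair Model Be? Matching Channel Bounds for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss-conditional (YOTO) model traces an accuracy-fairness trade-off by reweighting a fixed set of channels. We determine how many linear channels this takes, in the worst case over distributions and dimensions. For the exact trade-off between accuracy and demographic parity among halfspaces, error $\varepsilon$ takes $\Theta(1/\varepsilon)$ channels. Our main result concerns the training objective of logistic regression with one linear fairness penalty, features of norm at most $1$ and weights of norm at most $R\ge1$. For small $\varepsilon$, the number of channels necessary and sufficient for excess loss $\varepsilon$ along the trade-off is

$$\exp\left(\Theta\left(\frac{\log(1/\varepsilon)}{\log\big(2+R^{-2}\log(1/\varepsilon)\big)}\right)\right),$$

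with absolute constants. For fixed $R$ this is $\varepsilon^{-\Theta(1/\log\log(1/\varepsilon))}$. It is asymptotically below every power of $1/\varepsilon$, including the $\varepsilon^{-1/2}$ given by grids of models. It is also above every power of $\log(1/\varepsilon)$, although the loss is analytic.

## 1 Introduction

Taufiq, Ton and Liu [1] estimate the accuracy-fairness trade-off of a dataset with a single You-Only-Train-Once (YOTO) model [2]. The fairness weight $\lambda$ enters through FiLM layers [3], which rescale and shift shared channels. Their lower confidence intervals contain an unknown gap $\Delta$ between this model and the optimal trade-off. They prove that the gap vanishes for exact constrained empirical minimisers under regularity assumptions. They also appeal to the result of [2] that a YOTO model of sufficient capacity matches separately trained models. How much capacity suffices is left open.

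Their tabular experiments show why this matters. There the backbone is a logistic regression, and only its scalar logit is modulated. All the resulting classifiers threshold the same ranking of individuals, whereas separately trained linear models can use a different ranking for each $\lambda$. More channels relax this restriction, so we ask:

> *How many shared linear channels does one model need in order to match separately trained linear models along the whole trade-off?*

One can always spend a channel on each point of a grid. For bounded weights and a bounded range of $\lambda$, this gives $O(\varepsilon^{-1/2})$ channels [6]. On the other hand, any fixed analytic solution path needs only $O(\log(1/\varepsilon))$ basis functions, with constants that depend on the instance [8]. For logistic regression with a fixed norm bound, neither rate is the worst-case answer.

We make three contributions.

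- For the exact trade-off of halfspaces, $r$ channels can leave a gap of order $1/r$, even with unlimited data and any training method (Proposition 1).
- For logistic regression with a linear fairness penalty, bounded features and a fixed norm bound, $\varepsilon^{-O(1/\log\log(1/\varepsilon))}$ channels suffice for every distribution (Theorem 2(i)).
- We construct distributions that match this up to the constant in the exponent (Theorem 2(ii)). Both bounds are uniform in $R\ge 1$. They show that $\varepsilon^{-o(1)}$ channels suffice exactly when $R^2=o(\log(1/\varepsilon))$.

## 2 Preliminaries

**Notation.** A data point is $(X,A,Y)\in\mathbb R^d\times\{0,1\}^2$, and both groups have positive probability. The demographic parity violation of a classifier is
$$\Phi(h)=\big|\mathbb P(h(X)=1\mid A=1)-\mathbb P(h(X)=1\mid A=0)\big|.$$
We write $\sigma(t)=1/(1+e^{-t})$. Norms are Euclidean, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$.

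**Channels.** An $r$-channel model has logit
$$\sum_{j=1}^r\gamma_j(\lambda)\langle u_j,x\rangle+\beta(\lambda).$$
The vectors $u_j$ and the functions $\gamma_j,\beta$ are arbitrary and may depend on the true distribution. The only restriction is thus that all weight vectors lie in one subspace $S$ of dimension at most $r$. The tabular architecture of [1] has $r=1$.

### 2.1 Problem setup

**Exact trade-off.** Let $\mathcal H$ consist of the halfspaces $\mathbf 1\{\langle w,x\rangle>\beta\}$, and $\mathcal H_S$ of those with $w\in S$. Following [1], let
$$\tau(\psi)=\inf\{\Phi(h):h\in\mathcal H,\ \mathrm{Acc}(h)\ge\psi\},$$
with value $1$ if the set is empty. Define $\tau_S$ in the same way from $\mathcal H_S$.

**Training objective.** Here we assume $\|X\|\le1$. Put $f=\mathbb E[X\mid A=1]-\mathbb E[X\mid A=0]$ and
$$\mathcal L(w)=\mathbb E\big[\log(1+e^{\langle w,X\rangle})-Y\langle w,X\rangle\big],\qquad \mathcal L_\lambda(w)=\mathcal L(w)+\lambda|\langle f,w\rangle|.$$
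This is the regularised cross-entropy of [1], with the absolute value of the linear relaxation of demographic parity [4, 5]. Separate training attains $V(\lambda)=\min_{\|w\|\le R}\mathcal L_\lambda(w)$.

We call $S$ *$\varepsilon$-sufficient* if
$$\min_{w\in S,\ \|w\|\le R}\mathcal L_\lambda(w)\le V(\lambda)+\varepsilon\qquad\text{for all }\lambda\in[0,1/\varepsilon].$$
Our lower bound gives the model more freedom. Let $V_S(\lambda)$ be the infimum of the same objective over all logits $\langle w,x\rangle+\beta$ with $w\in S$ and $\beta\in\mathbb R$, with no norm constraint.

**Road map.** Section 3 states the results and explains the upper and lower bounds in turn. All proofs are in Appendix A.

## 3 Results and methodology

We begin with the exact trade-off.

**Proposition 1.**

(i) For every distribution and $\varepsilon\in(0,1)$, there is a subspace $S$ with $\dim S\le1+1/\varepsilon$ such that each $h\in\mathcal H$ has an $h'\in\mathcal H_S$ with $\mathrm{Acc}(h')\ge\mathrm{Acc}(h)-\varepsilon$ and $\Phi(h')\le\Phi(h)+\varepsilon$.

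(ii) Let $r\ge1$ and $u=1/(7(r+2))$. There is a finitely supported distribution with the following property. For each $S$ with $\dim S\le r$, there is an $h\in\mathcal H$ for which no $h'\in\mathcal H_S$ has both $\mathrm{Acc}(h')>\mathrm{Acc}(h)-u$ and $\Phi(h')<\Phi(h)+2u$. In particular, $\tau_S(\psi)\ge\tau(\psi)+2u$ at $\psi=\mathrm{Acc}(h)$.

Thus no linear backbone of fixed width recovers the optimal curve for every distribution. In the worst case, sharing channels saves only a constant factor over storing a grid of classifiers. The training objective behaves very differently.

**Theorem 2.** There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all $R\ge1$ and $0<\varepsilon\le\varepsilon_0$. Put
$$\ell=\log(1/\varepsilon),\qquad K=\frac{\ell}{\log(2+\ell/R^2)}.$$

(i) Every distribution with $\|X\|\le1$, in any dimension, has an $\varepsilon$-sufficient subspace of dimension at most $e^{CK}$.

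(ii) There is a finitely supported distribution with $\|X\|\le1$ such that
$$\int_0^1\big(V_S(\lambda)-V(\lambda)\big)_+\,d\lambda\le\varepsilon\quad\Longrightarrow\quad\dim S\ge e^{cK}.$$

The upper bound is uniform in $\lambda$. The lower bound applies even to the average over $\lambda$, which is the kind of objective that YOTO minimises.

Part (i) also approximates the two losses separately. Take $\|w\|\le R$ and $\varepsilon\le1/4$. If $\mathcal L(w)>\log2$, the zero vector dominates $w$. Otherwise the minimax theorem gives one $w'\in S$ with $\|w'\|\le R$ and $\mathcal L_\lambda(w')\le\mathcal L_\lambda(w)+\varepsilon$ for all $\lambda\in[0,1/\varepsilon]$. The two endpoints yield $\mathcal L(w')\le\mathcal L(w)+\varepsilon$ and $|\langle f,w'\rangle|\le|\langle f,w\rangle|+\varepsilon$.

### 3.1 Step 1: Covering the path by few analytic pieces

For $\lambda\in\mathbb R$ and $\mu>0$, let $w(\lambda,\mu)$ be the unique solution of
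$$\nabla\mathcal L(w)+\lambda f+\mu w=0.\tag{1}$$
We start at a large ridge weight $\mu$, where the path in $\lambda$ is simple, and then decrease $\mu$. The squared norm serves as a budget for the resulting movement.

**Lemma 3.** Let $\mu\ge\mu'>0$, $\bar w=w(\lambda,\mu)$, $\bar v=w(\lambda,\mu')$ and $\eta=\|\bar v\|^2-\|\bar w\|^2$. Then
$$\|\bar v-\bar w\|^2\le\eta,\qquad \langle\nabla\mathcal L(\bar v)-\nabla\mathcal L(\bar w),\bar v-\bar w\rangle\le\mu\eta/2 .$$

The next lemma shows that decreasing $\mu$ applies an analytic map to the path. The size of its domain involves the ratio $\mu/\mu'$ but not the conditioning of the problem. Set $c_0=1/160$.

**Lemma 4.** In the setting of Lemma 3, there is a holomorphic map $\Psi(p,t)\in\mathbb C^d$ on the set of $(p,t)\in\mathbb C^d\times\mathbb C$ with
$$\|p\|<c_0e^{-\eta}\mu'/\mu,\qquad |t|<c_0/(1+\|\bar v\|).$$
It satisfies $\Psi(0,0)=0$ and $\|\Psi\|\le1/10$, and it is real at real arguments. For real $\lambda',t$,
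$$w(\lambda',(1+t)\mu')=\bar v+\Psi\big(w(\lambda',\mu)-\bar w,\ t\big)$$
whenever the arguments lie in this set.

A *chart at level $\mu$* is an open complex disc $D(\lambda_0,\rho)$, with real centre, to which $w(\cdot,\mu)$ extends holomorphically with image of diameter at most $1$. Its *core* is the interval $[\lambda_0-\rho/2,\lambda_0+\rho/2]$.

**Proposition 5.** Let $R,\Lambda\ge1$ and $0<\mu\le200\Lambda$, and let $s\ge9$ be an integer. The set
$$Z(\mu)=\{\lambda\in[-\Lambda,\Lambda]:\|w(\lambda,\mu)\|\le R\}$$
is covered by the cores of $N$ charts at level $\mu$, where
$$\log_2N\le19\Big(\frac{\log_2(200\Lambda/\mu)}{s}+s\Big)+3s^22^{24s}R^2 .$$

A direct use of Lemma 4 multiplies the number of charts by about $\mu/\mu'$, which leads to a polynomial bound. However, Lemma 3 says that the solution barely moves during most decreases of $\mu$. In those stretches, dividing $\mu$ by $2^s$ only triples the degrees in a polynomial expansion of the path. This produces the factor $1/s$. On each chart, a short Taylor expansion then supplies the channels.

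### 3.2 Step 2: Constructing a path of high rank

For the lower bound, we make the optimality conditions of logistic regression perform a computation. Four data points act as a multiplication gate. A chain of $D$ gates, on increasingly rare subpopulations, makes $D$ weights visit all $2^D$ sign patterns as $\lambda$ varies. Further gates send each pattern to its own direction.

**Proposition 6.** There is an absolute $a_0\in(0,1/3]$ with the following property. For each integer $D\ge1$ and $0<a\le a_0$, there is a finitely supported distribution with $\|X\|\le1$ for which an intercept never lowers the objective. Moreover, there are $\lambda_\omega\in[1/5,1/3]$ and vectors $w^\omega$, indexed by $\omega\in\{\pm1\}^D$, such that:

(a) $\|w^\omega\|^2\le(1+9a^2D)/3$ and $|\langle f,w^\omega\rangle|\le1$;

(b) $\mathcal L_{\lambda_\omega}(w)-\mathcal L_{\lambda_\omega}(w^\omega)\ge a^{15D}\min\{1,\|w-w^\omega\|^2\}$ for every $w$;

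(c) any subspace within distance $a^{2D}$ of every $w^\omega$ has dimension at least $1.6^D/4$.

The norm bound permits $a\approx\min\{1,R/\sqrt D\}$, and the construction is visible at precision $\varepsilon=a^{\Theta(D)}$. Solving for $D$ gives the same quantity $K$ as in Step 1.

## 4 Related works

Loss-conditional training is due to Dosovitskiy and Djolonga [2] and was applied to fairness in [1]. Sakata and Fukuchi [17] also study trade-offs that can be adjusted after training. Proposition 1(i) is the standard grid argument for approximate Pareto sets [18].

The closest results concern solution paths. Giesen et al. [6] obtain grids of size $O(\varepsilon^{-1/2})$ for concavely parameterised problems. Ndiaye et al. [7] study grid sizes for regularisation paths, including those of logistic regression. Dong, Grigas and Gupta [8] learn the path in a fixed basis. For smooth, strongly convex problems with an analytic path they need $O(\log(1/\varepsilon))$ polynomials, with constants determined by the analytic continuation of that path. Exponential convergence is also classical for one-parameter linear elliptic problems [9]. Theorem 2 shows that such rates cannot hold uniformly over logistic regression problems. To our knowledge, it also gives the first subpolynomial bound for these paths that is free of both the distribution and the dimension.

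Exact SVM and Lasso paths can have exponentially many pieces [10, 11]. Those results count breakpoints of nonsmooth problems, whereas we bound the approximate linear dimension for an analytic loss under a norm constraint.

Several of our tools have earlier sources. Repeated folding appears in [10, 11] and in depth separation [12], and the four-point gate adapts the four-neuron multiplier of [13]. Lemma 4 is a complex version of the self-concordance argument of Bach [14]. Geometrically decreasing ridge weights are used in [15]. Alternating composition with subdivision follows Yomdin's method in smooth dynamics [16].

## 5 Discussion and Limitations

For linear backbones, the capacity assumption behind train-once fairness can be quantified. The exact trade-off needs order $1/\varepsilon$ channels in the worst case. The logistic training objective needs only $\varepsilon^{-o(1)}$ channels until the weight norm reaches order $\sqrt{\log(1/\varepsilon)}$.

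**Limitations.** Theorem 2 is sharp only up to the constant in the exponent. Our constants are large, so its upper bound improves on a grid only for extremely small $\varepsilon$. That bound concerns representation and does not show that gradient training finds the subspace. The theorem treats one linear fairness penalty, and does not cover the nonconvex sigmoid penalty used for the YOTO runs in [1]. Proposition 1 applies to any training loss. Neither result covers nonlinear backbones, and the lower bounds make no claim about particular benchmark datasets.

## A Proofs

### A.1 The exact trade-off

**Proof of Proposition 1.** (i) For each attainable accuracy threshold $j\varepsilon$, with $j\ge0$ an integer, choose a feasible halfspace whose violation is at most $\tau(j\varepsilon)+\varepsilon$. Let $S$ be the span of their weight vectors.

(ii) Let $m=r+2$, so that $u=1/(7m)$. Use the following distribution on $\mathbb R^m$, where $1\le j\le m$.

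| Point | Mass of each point | $Y$ | $A$ |
|---|---|---|---|
| $\pm me_j$ | $2u$ | $0$ | fair coin |
| $e_j/2$ | $u$ | $1$ | fair coin |
| $t_j=e_j+\dots+e_m$ | $u$ | $1$ | $1$ |
| $0$ | $mu$ | $0$ | $0$ |

For $h=\mathbf 1\{\langle w,x\rangle>\beta\}$, put
$$n=\sum_jh(t_j),\qquad k=\sum_j\big[2h(me_j)+2h(-me_j)-h(e_j/2)\big].$$
Then $\mathrm{Acc}(h)=5/7+u(n-k-m\,h(0))$. If $\beta<0$, then $h(0)=1$ and $k\ge m$, so $\mathrm{Acc}(h)<5/7$.

Suppose $\beta\ge0$. Then $\Phi(h)=2un$. The $j$th summand of $k$ equals $0$ if $|w_j|\le\beta/m$, equals $1$ if $w_j>2\beta$, and equals $2$ otherwise. Hence $k=0$ forces $n=0$. If $k=1$, one index $i$ has $w_i>2\beta$ and all others have $|w_j|\le\beta/m$. In that case $h(t_j)=1$ exactly when $j\le i$, so $n=i$.

The classifier $h_i=\mathbf 1\{x_i>0\}$ has $(n,k)=(i,1)$. Let $i\ge2$, and suppose $h'$ has accuracy above $\mathrm{Acc}(h_i)-u$ and violation below $\Phi(h_i)+2u$. Its threshold is nonnegative, and integrality gives $n-k\ge i-1$ and $n\le i$. Thus $(n,k)=(i,1)$. After rescaling, its weight vector has $i$th coordinate $1$ and all other coordinates below $1/(2m)$ in absolute value.

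Such vectors for $i=2,\dots,m$ are linearly independent by diagonal dominance. There are $r+1$ of them, so some $h_i$ has no such $h'$ in $\mathcal H_S$. The claim about $\tau_S$ follows, also when $\psi$ is unattainable in $\mathcal H_S$, since $\Phi(h_i)+2u\le1$. ∎

### A.2 The upper bound

**Proof of Lemma 3.** The case $\mu=\mu'$ is trivial. Otherwise put $\delta=\bar v-\bar w$. Convexity and (1) give
$$0\le\langle\nabla\mathcal L(\bar v)-\nabla\mathcal L(\bar w),\delta\rangle=(\mu-\mu')\langle\bar w,\delta\rangle-\mu'\|\delta\|^2.$$
Hence $\langle\bar w,\delta\rangle\ge0$. Both claims now follow from $\eta=2\langle\bar w,\delta\rangle+\|\delta\|^2$. ∎

**Proof of Lemma 4.** For real $x$,
$$\frac{\sigma'(x+\zeta)}{\sigma'(x)}=\big(\cosh(\zeta/2)+\tanh(x/2)\sinh(\zeta/2)\big)^{-2}.$$
The bracket is within $e^{|\zeta|/2}-1$ of $1$. Therefore
$$|\sigma'(x+\zeta)-\sigma'(x)|\le2|\zeta|\,\sigma'(x)\qquad(\zeta\in\mathbb C,\ |\zeta|\le1/10).\tag{2}$$
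The gradient $\nabla\mathcal L(w)=\mathbb E[(\sigma(\langle w,X\rangle)-Y)X]$ is holomorphic within distance $1$ of $\mathbb R^d$.

Put $h=\sigma'(\langle\bar v,X\rangle)$ and $H=\mathbb E[hXX^\top]+\mu'I$. Define $\|q\|_H^2=q^*Hq/\mu'$, so that $\|q\|\le\|q\|_H$. Since $H\succeq\mu'I$, and by Cauchy–Schwarz,
$$\|H^{-1}y\|_H\le\|y\|/\mu',\qquad \|H^{-1}\mathbb E[\xi X]\|_H^2\le\mathbb E[|\xi|^2/h]/\mu'.\tag{3}$$

Fix $(p,t)$ in the stated set. On the ball $\|q\|_H\le1/20$, define $T(q)=q-H^{-1}G(q)$, where
$$G(q)=\nabla\mathcal L(\bar v+p+q)+(1+t)\mu'(\bar v+p+q)-\nabla\mathcal L(\bar w+p)-\mu(\bar w+p).$$
Here $\|p+q\|\le1/10$. By (2) and (3), the derivative of $T$ has operator norm at most $1/5+|t|\le1/2$ with respect to $\|\cdot\|_H$.

We next bound $T(0)$. By (1),
$$G(0)=\mathbb E[\xi X]+(\mu'-\mu)p+t\mu'(\bar v+p),\qquad
\xi=\int_{\langle\bar w,X\rangle}^{\langle\bar v,X\rangle}\big(\sigma'(x+\langle p,X\rangle)-\sigma'(x)\big)\,dx.$$
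Let $\chi=\sigma(\langle\bar v,X\rangle)-\sigma(\langle\bar w,X\rangle)$. Inequality (2) gives $|\xi|\le2\|p\||\chi|$. Since $|(\log\sigma')'|\le1$, Lemma 3 gives $|\chi|\le e^{\sqrt\eta}h\,|\langle\bar v-\bar w,X\rangle|$. Using Lemma 3 again,
$$\mathbb E[|\xi|^2/h]\le4\|p\|^2e^{\sqrt\eta}\,\mathbb E[\chi\langle\bar v-\bar w,X\rangle]\le2\mu\eta e^{\sqrt\eta}\|p\|^2\le4\mu e^{2\eta}\|p\|^2.$$
Thus (3) yields
$$\|T(0)\|_H\le3(\mu/\mu')e^\eta\|p\|+|t|(1+\|\bar v\|)\le4c_0=1/40.$$

So $T$ is a contraction of the ball into itself. Its fixed point $q(p,t)$ is the uniform limit of the iterates from $0$. It is therefore holomorphic, real at real arguments, and zero at $(0,0)$. Set $\Psi=p+q$.

If $\bar w+p=w(\lambda',\mu)$ and $t$ is real, then $G(q)=0$ is equation (1) for $\bar v+\Psi$ with parameters $(\lambda',(1+t)\mu')$. Uniqueness of the real solution completes the proof. ∎

We will repeatedly use the following observation.

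**Refinement.** Suppose a real set $Z$ is covered by $n$ cores, and let $\kappa\in(0,1]$. Then $Z$ is covered by at most $3n/\kappa$ intervals $|\lambda-\lambda_0|\le\kappa\rho$, where $\lambda_0\in Z$ and $D(\lambda_0,\rho)$ is a chart. To see this, take a maximal $\kappa\rho$-separated subset of $Z$ in the core of each chart of radius $2\rho$. On any chart, the Schwarz lemma gives
$$\|w(\lambda,\mu)-w(\lambda_0,\mu)\|\le|\lambda-\lambda_0|/\rho.\tag{4}$$

**Proof of Proposition 5.** Put
$$M=2^s,\qquad\theta=M^{-6},\qquad B=\lceil s^{-2}\log_2(200\Lambda/\mu)\rceil,\qquad\mu_k=\mu M^{s(B-k)}\quad(0\le k\le B).$$

*Initial chart.* We have $\mu_0\ge200\Lambda$ and $\|f\|\le2$. For complex $|\lambda|<\mu_0/100$, the map $w\mapsto-(\nabla\mathcal L(w)+\lambda f)/\mu_0$ is a contraction of the complex ball $\|w\|\le1/10$ into itself. Hence $D(0,\mu_0/100)$ is a chart at level $\mu_0$, and its core contains $[-\Lambda,\Lambda]$.

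*Profiles.* For $\lambda\in Z(\mu)$ and $1\le k\le B$, let
$$m_k=\big\lfloor\theta^{-4}\big(\|w(\lambda,\mu_k)\|^2-\|w(\lambda,\mu_{k-1})\|^2\big)\big\rfloor.$$
By Lemma 3, these are nonnegative integers with sum at most $E=R^2M^{24}$. So there are at most $2^{B+E}$ profiles $(m_1,\dots,m_B)$.

Fix a profile, and let $Z$ be the set of $\lambda\in Z(\mu)$ that have it. We bound the factor by which a cover of $Z$ by cores grows from level $\mu_{k-1}$ to level $\mu_k$.

*Case $m_k\ge1$.* Let $\delta=c_0e^{-m_k-1}M^{-s}$ and refine with $\kappa=\delta/2$. At each centre $\lambda_0\in Z$, apply Lemma 4 to $(\mu_{k-1},\mu_k)$, noting that $\eta\le m_k+1$. By (4), $D(\lambda_0,\delta\rho)$ is a chart at level $\mu_k$, and these cores cover $Z$. The factor is at most $6/\delta\le M^{2sm_k}$.

*Case $m_k=0$.* Refine with $\kappa=\theta^2$. Fix one resulting chart $D(\lambda_0,\rho)$ and use the coordinate $x=(\lambda-\lambda_0)/\rho$. Let $Z'$ be the part of $Z$ with $|x|\le\theta^2$. For real $x$ and $0\le i\le s$, put
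$$u_i(x)=w(\lambda,\mu_{k-1}M^{-i})-w(\lambda_0,\mu_{k-1}M^{-i}).$$
By (4), and by Lemma 3 at both $\lambda$ and $\lambda_0$,
$$\|u_i\|\le3\theta^2\quad\text{on }Z'.\tag{5}$$
Lemma 4 at $\lambda_0$, with $\eta\le1$ and $t=0$, gives maps $\Psi_i$ for $i<s$. They are holomorphic on $\|p\|<M^{-2}$, because $M\ge512>e/c_0$. They satisfy $u_{i+1}=\Psi_i(u_i)$ whenever $\|u_i\|<M^{-2}$.

We construct polynomials $P_{i,j}(x)$, $j\ge1$, with coefficients in $\mathbb R^d$. They determine the open sets
$$\Omega_i=\{x\in\mathbb C:|x|<\theta,\ \|P_{l,1}(x)\|<\theta\text{ for }1\le l\le i\}.$$
We maintain four properties:

1. $\deg P_{i,j}\le3^ij$.
2. $\|P_{i,j}\|\le\theta^j$ on $\Omega_i$.
3. $u_i=\sum_jP_{i,j}$ at the real points of $\Omega_i$.
4. $\|P_{l,1}\|\le\theta/2$ on $Z'$ for $1\le l\le i$. In particular, $Z'\subset\Omega_i$.

For $i=0$, take the Taylor terms of $u_0$. Their coefficients have norm at most $1$ by Cauchy's estimate.

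Given stage $i$, define $Q_n$ by the formal expansion in $\zeta$
$$\Psi_i\Big(\sum_{j\ge1}\zeta^jP_{i,j}(x)\Big)=\sum_{n\ge1}\zeta^nQ_n(x).$$
Each $Q_n$ is a finite sum of real multilinear expressions in $P_{i,j_1},\dots,P_{i,j_l}$ with $j_1+\dots+j_l=n$. So it is a real polynomial of degree at most $3^in$.

For $x\in\Omega_i$ and $|\zeta|\le\theta^{-1/2}$, the argument of $\Psi_i$ has norm at most $2\theta^{1/2}<M^{-2}$. Cauchy's estimate gives $\|Q_n(x)\|\le\theta^{n/2}/10$. Taking $\zeta=1$ gives $u_{i+1}=\sum_nQ_n$ at the real points of $\Omega_i$. Now set
$$P_{i+1,j}=Q_{3j-2}+Q_{3j-1}+Q_{3j}.$$
Properties 1 and 3 are immediate. For $j\ge2$, property 2 holds on all of $\Omega_i$, since $(3j-2)/2\ge j$. For $j=1$, it holds on $\Omega_{i+1}$ by definition. Finally, (5) shows that on $Z'$,
$$\|P_{i+1,1}\|\le3\theta^2+\sum_{j\ge2}\theta^j\le\theta/2 .$$
This gives property 4 and completes the induction.

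It follows that $Z'$ lies in
$$J=\{x\in\mathbb R:|x|\le\theta/2,\ \|P_{l,1}(x)\|\le\theta/2\text{ for }1\le l\le s\}.$$
Each boundary point of $J$ is $\pm\theta/2$ or a root of a nonconstant polynomial $\|P_{l,1}\|^2-\theta^2/4$. So $J$ has at most $3^{s+1}$ components.

Let $I$ be a component of positive length, and let $P$ be the polynomial $x$ or one of the $P_{l,1}$. Markov's polynomial inequality states that $\sup_I\|P'\|\le2(\deg P)^2|I|^{-1}\sup_I\|P\|$. The vector form follows by testing against real unit vectors. Iterating it and summing the Taylor series gives
$$\|P(x)\|\le e^{1/2}\theta/2<\theta\quad\text{for complex $x$ within distance }|I|/(4\cdot9^s)\text{ of }I.$$
Discs of this radius centred in $I$ therefore lie in $\Omega_s$. By properties 2 and 3, they are charts at level $\mu_k$. The cores of $4\cdot9^s$ of them cover $I$. A one-point component needs just one small disc in $\Omega_s$.

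The factor in this case is thus at most
$$3\theta^{-2}\cdot3^{s+1}\cdot4\cdot9^s=36\cdot27^sM^{12}\le M^{18}.$$

*Counting.* Multiply the factors over $k$ and sum over profiles. This gives
$$\log_2N\le B+E+18sB+2s^2E\le19sB+3s^2E,$$
which implies the claim. ∎

**Proof of Theorem 2(i).** Let $s=\lfloor\frac1{26}\log_2(\ell/R^2)\rfloor$.

If $s<9$, then $K=\Theta(\ell)$ and a grid suffices. For each feasible integer $1\le j\le\lceil(\log2)/\varepsilon\rceil$, minimise $|\langle f,w\rangle|$ subject to $\|w\|\le R$ and $\mathcal L(w)\le j\varepsilon$. Every minimiser of $\mathcal L_\lambda$ over the ball has $\mathcal L\le\mathcal L_\lambda(0)=\log2$. Hence these $O(1/\varepsilon)$ vectors span an $\varepsilon$-sufficient subspace.

Now let $s\ge9$, so that $R^2\le\ell$. Put $\Lambda=1/\varepsilon$ and $\mu_*=\varepsilon/R^2$. For $\lambda\in[0,\Lambda]$, let $w^\circ$ minimise $\mathcal L_\lambda(w)+\mu_*\|w\|^2/2$ over $\|w\|\le R$. Then $\mathcal L_\lambda(w^\circ)\le V(\lambda)+\varepsilon/2$.

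The optimality conditions give $w^\circ=w(\lambda',\mu)$ with $|\lambda'|\le\Lambda$ and $\mu\ge\mu_*$. Either $\mu=\mu_*$ or $\|w^\circ\|=R$, so (1) gives $\mu\le3\Lambda$.

Cover $[\mu_*,3\Lambda]$ by a geometric grid of ratio $1+c_0/(4R)$, which has $O(R\ell)$ points. Let $\bar\mu$ be the first grid point with $\bar\mu\ge\mu$. Then $\lambda'\in Z(\bar\mu)$ by Lemma 3. Since $s^22^{24s}R^2\le2^{26s}R^2/s\le\ell/s$, Proposition 5 covers each $Z(\bar\mu)$ by $e^{O(\ell/s)}=e^{O(K)}$ cores.

Refine these covers with $\kappa=c_0/2$. At each centre $\lambda_0$, apply Lemma 4 with both ridge weights equal to $\bar\mu$, so that $\eta=0$. By (4),
$$F(x,y)=\bar w+\Psi\big(w(\lambda_0+c_0\rho x,\bar\mu)-\bar w,\ c_0y/(2R)\big)$$
is holomorphic for $|x|,|y|<1$, and $\|F-\bar w\|\le1$. Every $w^\circ$ equals $F(x,y)$ for one of these maps, at some $|x|,|y|\le1/2$.

Truncating the Taylor series of $F$ below degree $n$ in each variable leaves error at most $8\cdot2^{-n}$. This is at most $\varepsilon^2/6$ for some $n=O(\ell)$. Let $S$ be the span of all retained coefficients, which are real vectors. Then
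$$\dim S\le O(R\ell^3)\,e^{O(K)}=e^{O(K)}.$$
The orthogonal projection of $w^\circ$ onto $S$ has norm at most $R$ and is within $\varepsilon^2/6$ of $w^\circ$. As $\mathcal L_\lambda$ is $(3/\varepsilon)$-Lipschitz, $S$ is $\varepsilon$-sufficient. ∎

### A.3 The lower bound

**Proof of Proposition 6.** All implied constants are absolute, and $a_0$ is taken sufficiently small.

*The gate.* A point with logit $x$ and a fair-coin label has loss $\varphi(x)=\log(1+e^x)-x/2$. A gate consists of four equally likely points of this kind, with mean loss
$$G(b,u,v,t)=\tfrac14\sum_{\substack{\epsilon\in\{\pm1\}^3\\ \epsilon_1\epsilon_2\epsilon_3=1}}\varphi(b+\epsilon_1u+\epsilon_2v+\epsilon_3t).$$
We have $\partial_tG|_{t=0}=\frac14\int_{-u}^u\int_{-v}^v\sigma''(b+x+y)\,dy\,dx$, and $\partial_t^2G$ is an average of values of $\sigma'$. Hence
$$\partial_tG=\alpha t-\beta uv.\tag{6}$$
Here $\alpha$ and $\beta$ are continuous functions of $(b,u,v,t)$. They are averages of $\sigma'$ and $-\sigma''$, respectively, over points within $|u|+|v|+|t|$ of $b$. By symmetry, identities of the same form hold for $\partial_uG$ and $\partial_vG$.

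*The distribution.* Name the coordinates of $w/8$ as
$$b,\qquad g_0,\dots,g_D,\qquad g_{\nu,n}\quad(\nu\in\{\pm1\}^D,\ 1\le n\le D).$$
We specify each feature vector by its logit, a linear form in these coordinates. All the forms below have coefficient norm at most $8$, so $\|X\|\le1$.

Put $\gamma=a^5$, $b_0=1/16$ and $\kappa=-b_0\sigma''(b_0)/\sigma'(b_0)\in(0,1)$. Abbreviate $g_{\nu,0}=4^{-D}ab$. For $1\le n\le D$ and each $\nu$, include the following gates, all with offset $b$.

| Gate | $u$ | $v$ | $t$ | Mass |
|---|---|---|---|---|
| Folding $n$ | $g_{n-1}-ab$ | $g_{n-1}+ab$ | $a^2g_n$ | $\gamma^n$ |
| Selection $(\nu,n)$ | $g_{\nu,n-1}$ | $(ab+\nu_ng_n)/2$ | $\kappa a\,g_{\nu,n}$ | $2^{-D}\gamma^{D+n}$ |

Their total mass is at most $2\gamma$. Add a *probe* of mass $1/2$, with logit $g_0$ and $Y=A=1$. Put the remaining mass $p_0\ge1/4$ on an *anchor*, with logit $b$ and $Y\sim\mathrm{Bernoulli}(\sigma(b_0))$. Away from the probe, $A$ is an independent fair coin.

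Finally, replace $(X,A,Y)$ by $(-X,1-A,1-Y)$ with probability $1/2$. This leaves $\mathcal L$ unchanged and gives $\langle f,w\rangle=g_0$. It also makes the cross-entropy an even convex function of an added intercept. The intercept cancels in the penalty, so it never lowers the objective.

*A minimiser for each sign pattern.* Fix $\omega\in\{\pm1\}^D$ and set $\omega_0=1$. Substitute
$$g_n=ab\,z_n,\qquad g_{\nu,n}=\rho_{\nu,n}\,g_{\nu,n-1},\qquad z_D=\omega_D.$$
Consider the box
$$|b-b_0|\le\sqrt a,\qquad|z_n-\omega_n|\le\sqrt a\quad(0\le n<D),\qquad|\rho_{\nu,n}|\le2.$$
On this box, $|g_{\nu,n}|\le2^{-D}ab$, and every gate has $u,v,t=O(a)$. So in (6), $\alpha=\sigma'(b_0)+O(\sqrt a)$ and $\beta=-\sigma''(b_0)+O(\sqrt a)$. Both are bounded away from zero.

We now rewrite the vanishing of the partial derivatives of $\mathcal L$, taken in the original coordinates, as a fixed-point problem. Each $O(\cdot)$ below denotes a specific continuous function on the box.

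First, $\partial_b\mathcal L=p_0(\sigma(b)-\sigma(b_0))+O(\gamma)$. This vanishes when
$$b=\sigma^{-1}\big(\sigma(b_0)+O(\gamma)\big).\tag{7}$$

Second, let $1\le n\le D$. Apart from folding gate $n$, the coordinate $g_n$ occurs only in gates of total mass $O(\gamma^{n+1})$. By (6),
$$\partial_{g_n}\mathcal L=\gamma^na^2\big(\alpha a^3bz_n-\beta a^2b^2(z_{n-1}^2-1)\big)+O(\gamma^{n+1}).$$
Since $\gamma/a^4=a$, this vanishes when
$$z_{n-1}=\omega_{n-1}\sqrt{1+O(a)}.\tag{8}$$

Third, $g_{\nu,n}$ occurs only in selection gates $(\nu,n)$ and, if $n<D$, $(\nu,n+1)$. By (6) and its version for $\partial_uG$, both contributions contain the factor $g_{\nu,n-1}$:
$$\partial_{g_{\nu,n}}\mathcal L=2^{-D}\gamma^{D+n}\kappa^2a^2\alpha\,g_{\nu,n-1}\Big(\rho_{\nu,n}-\frac{\beta b}{\kappa\alpha}\cdot\frac{1+\nu_nz_n}{2}+O(\gamma/a^2)\Big).$$
Our choice of $\kappa$ gives $\beta b/(\kappa\alpha)=1+O(\sqrt a)$. So this derivative vanishes when
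$$\rho_{\nu,n}=\mathbf 1\{\nu_n=\omega_n\}+O(\sqrt a).\tag{9}$$

The right-hand sides of (7)–(9) define a continuous map of the box into itself. By Brouwer's theorem it has a fixed point. Let $w^\omega$ be the corresponding weight vector. At $w^\omega$, the only nonzero partial derivative is
$$\partial_{g_0}\mathcal L=\tfrac12(\sigma(g_0)-1)+O(\gamma)=-\tfrac14+O(a).$$
Call it $-\lambda_\omega$. By convexity, $w^\omega$ minimises $\mathcal L+\lambda_\omega g_0$ over all $w$. This function is at most $\mathcal L_{\lambda_\omega}$ everywhere. The two agree at $w^\omega$, because $g_0>0$ there.

*Proof of (a).* We have $0<g_0\le1$ and
$$\|w^\omega\|^2\le64b^2\big(1+4a^2(D+1)+a^2D2^{-D}\big)\le(1+9a^2D)/3.$$

*Proof of (b).* The mean squared logit of a gate is $b^2+u^2+v^2+t^2$. Every coordinate is the logit of the anchor or the probe, or is proportional to the form $t$ of some gate. Reading off the masses and coefficients gives
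$$\mathbb E\langle y,X\rangle^2\ge a^{14D}\|y\|^2/64\qquad\text{for all }y.$$
Within distance $1$ of $w^\omega$, all logits lie in $[-2,2]$. There $\nabla^2\mathcal L\succeq\sigma'(2)a^{14D}I/64\succeq2a^{15D}I$. This proves (b) on that ball, and convexity along rays extends it to all $w$.

*Proof of (c).* Restrict $w^\omega$ to the $2^D$ coordinates indexed by $(\nu,D)$, and divide by $8ab\,4^{-D}$. The resulting vector $\xi^\omega$ has entries $\prod_n\rho_{\nu,n}$. For small $a_0$, the error in (9) is at most $0.05$, so
$$\xi^\omega_\omega\ge0.95^D,\qquad\|\xi^\omega\|^2\le(1.05^2+0.05^2)^D=1.105^D.$$
Suppose $S$ is within $a^{2D}$ of every $w^\omega$. Let $\Pi$ be the orthogonal projection onto the image of $S$ under the same restriction. Since $8b\ge1/4$,
$$\|\xi^\omega-\Pi\xi^\omega\|\le4\cdot4^Da^{2D-1}\le\tfrac12\,0.95^D .$$
Cauchy–Schwarz and $\sum_\omega\|\Pi e_\omega\|^2=\operatorname{rank}\Pi\le\dim S$ now give
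$$\tfrac12\,2^D\,0.95^D\le\sum_\omega\langle\Pi e_\omega,\xi^\omega\rangle\le\sqrt{\dim S}\,\big(2^D\,1.105^D\big)^{1/2}.$$
Therefore $\dim S\ge\frac14(2\cdot0.95^2/1.105)^D\ge1.6^D/4$. ∎

**Proof of Theorem 2(ii).** Apply Proposition 6 with
$$a=a_0(2+\ell/R^2)^{-1/2},\qquad D=\Big\lfloor\frac{\ell}{40\log(1/a)}\Big\rfloor.$$
Since $K\ge\ell/\log(2+\ell)$, for small $\varepsilon_0$ we have $D\ge1$ and $D=\Theta(K)$, uniformly in $R\ge1$. Also $\varepsilon\le a^{40D}$ and $a^2D\le R^2/9$. By (a), every $w^\omega$ has norm at most $R$.

Suppose $\int_0^1(V_S-V)_+\,d\lambda\le\varepsilon$. For each $\omega$, some $\lambda\in[\lambda_\omega,\lambda_\omega+\sqrt\varepsilon]$ satisfies $V_S(\lambda)\le V(\lambda)+\sqrt\varepsilon$. As $V_S$ is nondecreasing, (a) gives
$$V_S(\lambda_\omega)\le V_S(\lambda)\le\mathcal L_\lambda(w^\omega)+\sqrt\varepsilon\le\mathcal L_{\lambda_\omega}(w^\omega)+2\sqrt\varepsilon .$$
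Intercepts do not lower the objective, so (b) yields
$$\min\{1,\operatorname{dist}(w^\omega,S)^2\}\le2\sqrt\varepsilon\,a^{-15D}\le2a^{5D}\le a^{4D}.$$
By (c), $\dim S\ge1.6^D/4\ge e^{cK}$, once $\varepsilon_0$ is small enough. ∎
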